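\documentclass[english]{article}
\usepackage[T1]{fontenc}
\usepackage{geometry}
\usepackage{babel}
\usepackage{bm,amsmath,amsthm,amssymb}
\usepackage[authoryear,round]{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}

\newcommand{\X}{\mathbb{X}}
\newcommand{\Y}{\mathbb{Y}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\dl}{\,\mathrm{d}\lambda}
\newcommand{\norm}[1]{\left\Vert #1\right\Vert}

\begin{document}

\title{A short proof of the denseness of mixture of experts models in
Lebesgue spaces via random sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Soft-max gated mixture of experts (MoE) models with location-scale experts
can approximate any continuous conditional density on a compact domain, in
every $\mathcal{L}_p$ norm with $p<\infty$. We give a short proof of this
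theorem of Nguyen, Nguyen, Chamroukhi and McLachlan. The kernel estimator of
a conditional density is itself such a model, and it approaches the target
when we first let the sample size grow and then let the bandwidth shrink. No
partition of the domain is used, nor any approximation theorem for gates or
for finite mixtures. The argument does not need continuity, and it yields
almost uniform convergence for inputs of any dimension.
\end{abstract}

\section{Introduction}

Mixture of experts (MoE) models, which go back to \citet{Jacobs1991},
describe the distribution of an output by averaging fixed densities with
weights that depend on an input. Their use for conditional density estimation
is supported by theorems stating that they can approximate essentially any
target. This note gives a simple proof of one such theorem, that of
\citet{NNCM2021}, whose notation we adopt.

Write $\Z=\X\times\Y$, where $\X=[0,1]^d$ is the input domain and the compact
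set $\Y\subset\R^q$ is the output domain. All functions are taken to be Borel
measurable, $\lambda$ is the Lebesgue measure, and $\norm{\cdot}_p$ is the
norm of $\mathcal{L}_p(\Z)$. Any other domain is shown by a second subscript.
The targets are the conditional probability density functions (PDFs)
\[
\mathcal{F}=\Bigl\{f:\Z\to[0,\infty)\;\Big|\;
\int_{\Y}f(\bm y|\bm x)\dl(\bm y)=1\text{ for all }\bm x\in\X\Bigr\},
\qquad \mathcal{F}_p=\mathcal{F}\cap\mathcal{L}_p(\Z).
\]
For a PDF $h$ on $\R^n$ and $\sigma>0$, put
$h_\sigma=\sigma^{-n}h(\cdot/\sigma)$. Given a PDF $\psi$ on $\R^q$, an MoE
model with $K$ components is a function on $\Z$ of the form
\[
m(\bm y|\bm x)=\sum_{k=1}^K\mathrm{Gate}_k(\bm x)\,
\psi_{\sigma_k}(\bm y-\bm\mu_k),\qquad \bm\mu_k\in\Y,\quad\sigma_k>0,
\]
whose experts $\psi_{\sigma_k}(\cdot-\bm\mu_k)$ are bounded on $\Y$. The
soft-max gated class $\mathcal{M}_S^\psi$ and the Gaussian gated class
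$\mathcal{M}_G^\psi$ consist of the models, with any $K\in\N$, for which
\[
\mathrm{Gate}_k(\bm x)=
\frac{\exp(a_k+\bm b_k^\top\bm x)}{\sum_{l=1}^K\exp(a_l+\bm b_l^\top\bm x)}
\qquad\text{and}\qquad
\mathrm{Gate}_k(\bm x)=
\frac{\pi_k\phi(\bm x;\bm\nu_k,\bm\Sigma_k)}
{\sum_{l=1}^K\pi_l\phi(\bm x;\bm\nu_l,\bm\Sigma_l)},
\]
respectively. In these formulas $a_k\in\R$, $\bm b_k\in\R^d$, the $\pi_k$ are
positive and sum to one, and $\phi(\cdot;\bm\nu,\bm\Sigma)$ is the normal PDF
on $\R^d$ with mean $\bm\nu$ and covariance $\bm\Sigma$. We write $\phi$
alone for the standard normal PDF.

Theorem 1 of \citet{NNCM2021} says that if $f\in\mathcal{F}$ and $\psi$ are
continuous, then $f$ is an $\mathcal{L}_p$ limit of members of
$\mathcal{M}_S^\psi$, for $p\in[1,\infty)$. Their proof freezes the input on
each cell of a grid, approximates the indicators of the cells by gates using
a result of \citet{JiangTanner1999}, applies the finite mixture theorem of
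\citet{NCNM2020} on each cell, and merges the resulting two levels of
mixing. Partitions also underlie the Kullback--Leibler results of
\citet{Norets2010} and the recent approximation theorem for aggregated
soft-max gates of \citet{OkazakiYano2026}.

We instead regard $f$ as a joint PDF, draw a sample from it, and place one
component at each sampled point. The closest earlier argument known to us is
that of \citet[Sec.~3]{NoretsPati2017}, who also give the input a uniform
distribution and view an MoE model as the conditional density of a joint
mixture. They treat normal experts and H\"older smooth targets, in the
Hellinger and Kullback--Leibler senses, and they obtain the joint mixture from
the approximation theory of \citet{Shen2013}. Our other ingredients are
known as well. The approximant is the kernel estimator of
\citet{Rosenblatt1969}; see also \citet{Hyndman1996}. The fact that normal
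weights with a common covariance are soft-max gates appears in
\citet[Sec.~4]{Norets2010} and \citet[Lem.~1]{NNCM2021}. Finding an
approximant by sampling is Maurey's device \citep{Pisier1981}, and
discretizing a convolution is the usual route to unconditional mixture
approximations \citep{ZeeviMeir1997,NCNM2020,NNWG2025}. Our contribution is
to observe that these ideas, applied directly to the ratio that defines the
estimator, reduce the whole theorem to the law of large numbers and the
continuity of translation in $\mathcal{L}_p$.

Section~\ref{sec:main} states the results and Section~\ref{sec:lemma} states
the one lemma that we need. They are proved in Sections~\ref{sec:proofs}
and~\ref{sec:lemmaproof}, respectively. Section~\ref{sec:summary} contains
closing remarks.

\section{Main results}\label{sec:main}

Below, $m_K^\psi$ always denotes a model with $K$ components.

\begin{thm}\label{thm:main}
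Let $\X=[0,1]^d$, let $\Y\subset\R^q$ be compact, and let $\psi$ be a PDF on
$\R^q$ that is bounded on compact sets. For each $p\in[1,\infty)$ and
$f\in\mathcal{F}_p$, there is a sequence
$\{m_K^\psi\}_{K\in\N}\subset\mathcal{M}_S^\psi$ with
\[
\lim_{K\to\infty}\bigl\Vert f-m_K^\psi\bigr\Vert_p=0.
\]
If $f$ is bounded, then a single sequence serves for all $p\in[1,\infty)$.
\end{thm}

Continuous functions are bounded on compact sets, so this contains Theorem~1
of \citet{NNCM2021}. As in their proof, the sequence depends on $f$, $\psi$
and $\Y$.

Their second theorem concerns almost uniform convergence, that is, uniform
convergence outside sets of arbitrarily small measure. It is stated there for
$d=1$ and continuous $f$ and $\psi$, but the following more general form is a
quick consequence of Theorem~\ref{thm:main}.

\begin{thm}\label{thm:au}
Let $\X$, $\Y$ and $\psi$ be as in Theorem~\ref{thm:main}, with any $d\in\N$.
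Every $f\in\mathcal{F}$ is the almost uniform limit of a sequence
$\{m_K^\psi\}_{K\in\N}\subset\mathcal{M}_S^\psi$.
\end{thm}

The gates that we construct are both soft-max and Gaussian, so the same
proofs give the following.

\begin{cor}\label{cor:gauss}
The sequences in Theorems~\ref{thm:main} and~\ref{thm:au} can be chosen in
$\mathcal{M}_S^\psi\cap\mathcal{M}_G^\psi$.
\end{cor}

\section{Technical lemma}\label{sec:lemma}

We use a textbook property of the convolution $*$
\citep[Thm.~8.14(a)]{Folland1999}. Its brief proof is recalled in
Section~\ref{sec:lemmaproof}.

\begin{lem}\label{lem:conv}
If $h$ is a PDF on $\R^n$, $p\in[1,\infty)$ and $u\in\mathcal{L}_p(\R^n)$,
then $\norm{h_\sigma*u-u}_{p,\R^n}\to0$ as $\sigma\to0$.
\end{lem}

\section{Proofs of main results}\label{sec:proofs}

\subsection{Proof of Theorem~\ref{thm:main}}

Set $f=0$ outside $\Z$. Since $\lambda(\X)=1$, this makes $f$ a PDF on
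$\R^{d+q}$, whose $\bm x$-marginal is the indicator $\mathbf{1}_{\X}$. Draw
independent points $(\bm X_k,\bm Y_k)\in\Z$, $k\in\N$, from this PDF. For
$\sigma\in(0,1]$, define
\begin{equation}\label{eq:model}
m_{K,\sigma}(\bm y|\bm x)=
\frac{K^{-1}\sum_{k=1}^K\phi_\sigma(\bm x-\bm X_k)\,\psi_\sigma(\bm y-\bm Y_k)}
{K^{-1}\sum_{k=1}^K\phi_\sigma(\bm x-\bm X_k)}.
\end{equation}
The experts, and hence their weighted average $m_{K,\sigma}$, are bounded by
the constant $C_\sigma=\sup_{\bm y,\bm v\in\Y}\psi_\sigma(\bm y-\bm v)<\infty$.
The gates are Gaussian, with $\pi_k=1/K$. Cancelling the common factor
$\phi_\sigma(\bm x)$ turns them into soft-max gates, with
$a_k=-\bm X_k^\top\bm X_k/(2\sigma^2)$ and $\bm b_k=\bm X_k/\sigma^2$. Thus
every realization of $m_{K,\sigma}$ is a $K$-component member of
$\mathcal{M}_S^\psi\cap\mathcal{M}_G^\psi$.

\emph{First let $K\to\infty$.} At each point of $\Z$, by the strong law of
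large numbers, the numerator and denominator of \eqref{eq:model} converge
almost surely to their means,
\[
N_\sigma=h_\sigma*f\qquad\text{and}\qquad
D_\sigma=\phi_\sigma*\mathbf{1}_{\X}>0,
\]
where $h(\bm x,\bm y)=\phi(\bm x)\psi(\bm y)$. Also
$|f-m_{K,\sigma}|^p\le(f+C_\sigma)^p$, which is integrable on $\Z$. Tonelli's
theorem and dominated convergence, applied to the expectation and then to the
integral, give
\begin{equation}\label{eq:K}
\E\norm{f-m_{K,\sigma}}_p^p=\int_{\Z}\E\,|f-m_{K,\sigma}|^p\dl
\;\xrightarrow[K\to\infty]{}\;\norm{f-N_\sigma/D_\sigma}_p^p.
\end{equation}

\emph{Then let $\sigma\to0$.} We have
$D_\sigma(\bm x)=\Pr(\bm x+\sigma\bm\xi\in\X)$, where $\bm\xi$ is standard
normal, so $D_\sigma\le1$ and $D_\sigma\to1$ on $(0,1)^d$. Each coordinate of
a point of $\X$ can move by $1/2$ in at least one direction without leaving
$[0,1]$, so $D_\sigma\ge c=\Pr(0\le\xi_1\le1/2)^d>0$ on $\X$. Therefore
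\begin{equation}\label{eq:sigma}
c\norm{f-N_\sigma/D_\sigma}_p\le\norm{D_\sigma f-N_\sigma}_p
\le\norm{(1-D_\sigma)f}_p+\norm{f-h_\sigma*f}_p
\;\xrightarrow[\sigma\to0]{}\;0,
\end{equation}
by dominated convergence and Lemma~\ref{lem:conv}.

Given $\epsilon>0$, \eqref{eq:K} and \eqref{eq:sigma} provide a $\sigma$ such
that $\E\norm{f-m_{K,\sigma}}_p^p<\epsilon^p$ for all large $K$. For each
such $K$, some realization of $m_{K,\sigma}$ lies within $\epsilon$ of $f$.

To obtain the sequence, choose $K_1<K_2<\cdots$ so that this holds with
$\epsilon=1/j$ for all $K\ge K_j$. Let $m_K^\psi$ be such a realization when
$K_j\le K<K_{j+1}$, and any realization when $K<K_1$. If $f$ is bounded, use
the exponent $j$ in place of $p$ at stage $j$. The sequence then converges for
every $p$, since $\norm{\cdot}_p\le\max\{1,\lambda(\Z)\}\norm{\cdot}_j$ for
$j\ge p$, by H\"older's inequality.\qed

\subsection{Proof of Theorem~\ref{thm:au}}

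Since $\mathcal{F}=\mathcal{F}_1$, Theorem~\ref{thm:main} gives a sequence
that converges to $f$ in $\mathcal{L}_1(\Z)$. A subsequence converges almost
everywhere. As $\lambda(\Z)<\infty$, it converges almost uniformly, by
Egorov's theorem \citep[Thm.~2.33]{Folland1999}. To have a term for every $K$,
repeat each member of the subsequence until the next one is reached. This is
permitted because a model is unchanged when one component is split into two
copies, each with intercept $a_k-\log2$ (equivalently, weight $\pi_k/2$).\qed

\section{Proof of the lemma}\label{sec:lemmaproof}

For almost every $\bm z$,
$(h_\sigma*u-u)(\bm z)=\int h(\bm t)[u(\bm z-\sigma\bm t)-u(\bm z)]\dl(\bm t)$.
Jensen's inequality and Tonelli's theorem then give
\[
\norm{h_\sigma*u-u}_{p,\R^n}^p\le
\int_{\R^n}h(\bm t)\norm{u(\cdot-\sigma\bm t)-u}_{p,\R^n}^p\dl(\bm t).
\]
The integrand is at most $2^p\norm{u}_{p,\R^n}^p\,h(\bm t)$. It tends to zero
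for each $\bm t$, because $\norm{u(\cdot-\bm s)-u}_{p,\R^n}\to0$ as
$\bm s\to\bm0$ \citep[Prop.~8.5]{Folland1999}. Dominated convergence finishes
the proof.\qed

\section{Summary and conclusions}\label{sec:summary}

We have derived the approximation theorem of \citet{NNCM2021} from one
formula, \eqref{eq:model}, and two limits, \eqref{eq:K} and \eqref{eq:sigma}.
The saving comes from treating the input and the output together. One sample
selects both the gates and the experts, and one convolution localizes both
variables. The gates never have to resemble indicators, and there are no inner
mixtures to construct or merge. The constraint $\bm\mu_k\in\Y$ holds
automatically, however irregular $\Y$ may be, because the locations are
sampled outputs.

The restriction to finite $p$ is necessary under our assumptions. Take
$\Y=[0,1]$, $f=1$, and a continuous PDF $\psi$ that vanishes on
$(-\infty,0]$. Every model $m$ is then continuous and vanishes at $y=0$, so
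$\norm{f-m}_\infty\ge1$.

Like the original theorem, Theorem~\ref{thm:main} gives no rate in $K$. For
rates with normal experts and smooth targets, in other measures of
discrepancy, see \citet{Norets2010} and \citet{NoretsPati2017}.

\section*{List of abbreviations}

\begin{description}
\item[MoE] Mixture of experts
\item[PDF] Probability density function
\end{description}

\end{document}
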